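# Few Voters and Fair Objectives: Limits of Total Unimodularity for Multi-Winner Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Using totally unimodular integer programs, Peters (2018) evaluates OWA-based multi-winner rules with non-increasing weights in polynomial time when preferences are single-peaked, and when there are two voters. He leaves open whether the single-peaked result extends to egalitarian objectives. We give sharp limits in both directions, using Harmonic Borda, the rule that combines Borda scores with harmonic weights. For unrestricted rankings, this rule is NP-hard with three voters. If the sum of utilities is replaced by the minimum, leximin, the Nash product, or any other inequality-averse aggregator, it is NP-hard with two single-peaked voters. We then allow many single-peaked voters and consider Borda scores with any fixed computable non-increasing weight sequence. Assuming FPT ≠ W[1], the egalitarian, leximin and Nash rules are polynomial-time computable exactly if finitely many weights are non-zero. With the Gini aggregator, even Chamberlin–Courant is NP-hard for single-peaked preferences.

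## 1 Introduction

When a group selects several items for joint use, each participant typically benefits from more than one of them, and most from those she likes best. *OWA-based* multi-winner rules (Skowron, Faliszewski, and Lang 2016) model this by giving weight $\alpha_\ell$ to a voter's $\ell$-th favourite committee member. With Borda scores, the weights $(1,0,0,\dots)$ yield Chamberlin–Courant and the weights $(1,1,1,\dots)$ yield $k$-Borda. Between them lies *Harmonic Borda* (Faliszewski et al. 2017), which shares the weights $(1,\frac12,\frac13,\dots)$ with Proportional Approval Voting (PAV).

Most of these rules are NP-hard to evaluate, but structure in the preferences can help. Betzler, Slinko, and Uhlmann (2013) solved Chamberlin–Courant for single-peaked preferences by dynamic programming. Peters (2018) covered all non-increasing weights through an integer program whose constraint matrix is totally unimodular for single-peaked profiles. He noted that the same holds for any two voters. His method has been carried over to circles (Peters and Lackner 2020) and to profiles with few exceptional candidates (Sornat, Vassilevska Williams, and Xu 2022). His question about voter interval profiles recently received a positive answer (Manurangsi and Sornat 2026; Avramidis et al. 2026).

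We consider two further extensions. The first is from two voters to a few. For a fixed number of voters, Chamberlin–Courant, $k$-Borda and PAV are all easy. Bredereck et al. (2020) studied OWA-based rules parameterised by the number of voters, and found many fixed-parameter algorithms along with some W[1]-hardness results. W[1]-hardness still leaves room for a polynomial-time algorithm for each fixed number of voters, and we know of no earlier result that excludes this for Harmonic Borda.

The second extension is from the sum of utilities to objectives that protect the worst-off voters. Aziz et al. (2018) studied such rules for unrestricted preferences, and Elkind and Ismaili (2015) studied variants of Chamberlin–Courant that lie between the sum and the minimum. Peters observed that his method handles egalitarian PAV and egalitarian Chamberlin–Courant. He left open egalitarian OWA-based rules, as well as other aggregators such as leximin. The closest hardness result we know is due to Fluschnik et al. (2019), who show that Nash welfare is hard to maximise for many voters with single-peaked additive cardinal utilities.

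In this paper, we show that both extensions fail at the first opportunity. Harmonic Borda is NP-hard for three unrestricted rankings (Theorem 5). Each of its inequality-averse versions is NP-hard for two single-peaked rankings (Theorem 8), even if fairness is only used to break ties. Both theorems hold for larger families of weights. For many single-peaked voters and Borda scores, we determine which computable non-increasing weight sequences have tractable egalitarian, leximin and Nash versions, assuming FPT ≠ W[1] (Theorem 11).

The two-voter result may be unexpected, since a pair of rankings contains no large numbers. The rule itself supplies them, through the denominators of its weights. We borrow the idea of encoding large numbers by fractions with small prime denominators from Wojtczak (2018).

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$.

**OWA-Based Rules.** A *profile* consists of $n$ linear orders over $m$ candidates, where rank 1 is best. A *committee* is a set of $k$ candidates, and $k$ is part of the input. A *weight sequence* is a non-increasing sequence $\boldsymbol\alpha=(\alpha_1,\alpha_2,\dots)$ of non-negative rationals with $\alpha_1>0$. Put $f(s)=\alpha_1+\dots+\alpha_s$.

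Let $g$ be a real function on the candidates, with values $g_{(1)}\le\dots\le g_{(k)}$ on a committee $W$. We write
$$\operatorname{cost}_g(W)=\sum_{\ell\in[k]}\alpha_\ell\, g_{(\ell)}.$$
With Borda scores, voter $i$ has utility $u_i(W)=(m+1)f(k)-\operatorname{cost}_{\operatorname{rank}_i}(W)$. The rule *$\boldsymbol\alpha$-Borda* returns a *utilitarian optimum*, that is, a committee of maximum total utility, or equivalently of minimum total cost.

The cost is monotone in $g$, and changing every value of $g$ by at most $\varepsilon$ changes the cost by at most $\varepsilon f(k)$. If the values of $g$ lie among $\gamma_0<\dots<\gamma_T$, and $S(t)$ members of $W$ have value at most $\gamma_t$, then
$$\operatorname{cost}_g(W)=\gamma_0f(k)+\sum_{t=0}^{T-1}(\gamma_{t+1}-\gamma_t)\bigl(f(k)-f(S(t))\bigr). \tag{1}$$
Indeed, the step from $\gamma_t$ to $\gamma_{t+1}$ is paid by the members in positions $S(t)+1,\dots,k$.

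**Single-Peaked Preferences.** A *top-initial segment* of a ranking is the set of its first $j$ candidates, for some $j$. A profile is *single-peaked* if the candidates can be arranged on an axis $\lhd$ on which every top-initial segment of every voter is an interval.

**Theorem 1** (Peters 2018). *Given a profile and non-increasing weights $\alpha_1,\dots,\alpha_k\ge0$, a utilitarian optimum can be found in polynomial time if the profile is single-peaked or has two voters.*

Peters states the two-voter case without proof. It holds because the incidence matrix of a union of two laminar families, and hence of two chains, is totally unimodular (Edmonds 1970).

**Aggregators.** An *aggregator* is a weak order on vectors of $n$ positive utilities, for each $n$. It is *inequality-averse* if it ranks every constant vector $(u,\dots,u)$ strictly above all other vectors with sum at most $nu$. Examples include:

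- the minimum (the *egalitarian* aggregator) and its refinement *leximin*;
- the *Nash* product, and $\sum_i\varphi(u_i)$ for any increasing, strictly concave $\varphi$;
- the *Gini* aggregator $\sum_{i,j}\min(u_i,u_j)$;
- the sum, with ties broken by any of the above.

Each aggregator gives a version of $\boldsymbol\alpha$-Borda, whose task is to find a committee with a best utility vector. We treat these versions together. Call a utilitarian optimum *balanced* if it gives all voters the same utility.

**Proposition 2.** *Given a single-peaked profile, the weights, and an optimal committee for an inequality-averse aggregator, we can decide in polynomial time whether a balanced optimum exists.*

*Proof.* Suppose a balanced optimum has utility vector $(u,\dots,u)$. Every committee has total utility at most $nu$, so the given committee must have this same vector. It therefore suffices to test whether the given committee is a balanced optimum, which we can do by Theorem 1. ∎

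**Prescribing Ranks.** Our reductions only specify the ranks of a set $C_0$ of *main* candidates. A *scale* is an injective map $r:C_0\to[R]$.

**Proposition 3.** *Let $r_1,\dots,r_n$ be scales, where $n\ge2$, $k\le|C_0|$ and $\alpha_k>0$. In time polynomial in $n$, $R$ and $\alpha_1/\alpha_k$, we can construct an $n$-voter profile in which $\operatorname{rank}_i=r_i$ on $C_0$ and every utilitarian optimum is contained in $C_0$. If all scales are monotone along one ordering of $C_0$, and both directions occur, the profile can be made single-peaked.*

*Proof.* Let $D=\lceil nkR\alpha_1/\alpha_k\rceil$, and give each voter her own $D$ dummy candidates. She fills the ranks not used by her scale first with her own dummies, and then with all other dummies. Every dummy has rank greater than $D$ for some voter. Hence a committee containing a dummy has total cost greater than $\alpha_kD\ge nkR\alpha_1$, which no committee inside $C_0$ has.

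For the second claim, use the axis
$$d_D\lhd\dots\lhd d_1\lhd c_1\lhd\dots\lhd c_M\lhd d'_1\lhd\dots\lhd d'_D,$$
where $c_1,\dots,c_M$ is the ordering of $C_0$. A voter with an increasing scale $r$ and $r(c_1)=a$ fills her unused ranks in the order
$$d_{a-1},\dots,d_1,\quad d_a,\dots,d_D,\quad d'_1,\dots,d'_D.$$
As $D\ge R$, she ranks $c_M$ above $d_1'$, so her top-initial segments are intervals. Decreasing scales are treated symmetrically. Again every dummy has rank greater than $D$ for some voter. ∎

## 3 Harmonic Borda with Three Voters

In this section, we show that Theorem 1 does not extend to a third voter. Call a weight sequence *steadily decreasing* if $\alpha_1=1$, if $\alpha_\ell$ is computable in time polynomial in $\ell$, and if $\alpha_\ell-\alpha_{\ell+1}\ge1/\operatorname{poly}(\ell)$. The harmonic weights are an example.

We reduce from Numerical 3-Dimensional Matching. Its input consists of a target $T$ and three lists, each of $k$ integers from $\{0,\dots,T\}$, with overall sum $kT$. The question is whether the entries can be grouped into $k$ triples, each having one entry from every list and sum $T$. This is NP-complete even when $T$ is written in unary (Garey and Johnson 1979, SP16).

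As main candidates, take $k$ copies of every triple $c=(c_1,c_2,c_3)$ of non-negative integers with sum $T$. For $i\in[3]$ and $0\le t<T$, let $\sigma_i(t)$ be the number of entries of list $i$ that are at most $t$. Given a committee, let $S_i(t)$ be the number of its members with $c_i\le t$. Say that the committee *fits* if $S_i(t)=\sigma_i(t)$ for all $i$ and $t$. Its $i$-th coordinates then reproduce list $i$, so a fitting committee exists exactly for yes-instances.

Voter $i$ will prefer triples with a small $i$-th coordinate. We space out her ranks so that, at the desired counts, all thresholds $t$ have the same marginal value. Put $\alpha_0=2$ and
$$\lambda_s=\frac{\alpha_s+\alpha_{s+1}}2,\qquad \delta=\min_{0\le s\le k}\frac{\alpha_s-\alpha_{s+1}}2,\qquad g_i(c)=\sum_{0\le t<c_i}\frac1{\lambda_{\sigma_i(t)}}.$$
Note that $\delta\le\lambda_s\le2$ for $0\le s\le k$. Let $G(W)=\sum_{i\in[3]}\operatorname{cost}_{g_i}(W)$.

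For example, take harmonic weights, $k=T=2$, and the lists $(0,1)$, $(0,2)$, $(0,1)$. The functions $g_1$ and $g_3$ send the coordinates $0,1,2$ to $0,\frac43,\frac{56}{15}$, and $g_2$ sends them to $0,\frac43,\frac83$. The committee $\{(0,2,0),(1,0,1)\}$ fits and has $G=\frac83$. The committee $\{(1,1,0),(0,1,1)\}$ does not fit and has $G=\frac{10}3$.

**Proposition 4.** *Let $\Gamma=\sum_{i,t}\bigl(f(k)-f(\sigma_i(t))\bigr)/\lambda_{\sigma_i(t)}$. If $W$ fits, then $G(W)=\Gamma$. Otherwise, $G(W)\ge\Gamma+\delta/2$.*

*Proof.* By (1),
$$G(W)=\sum_{i,t}\frac{f(k)-f(S_i(t))}{\lambda_{\sigma_i(t)}},$$
which gives the first claim. For $0\le\sigma\le k$, the weights after position $\sigma$ are at most $\lambda_\sigma-\delta$, and those up to position $\sigma$ are at least $\lambda_\sigma+\delta$. Hence
$$f(S)\le f(\sigma)+\lambda_\sigma(S-\sigma)-\delta|S-\sigma|.$$
Substituting, and using $\lambda_\sigma\le 2$, we obtain
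$$G(W)\ge\Gamma-\sum_{i,t}\bigl(S_i(t)-\sigma_i(t)\bigr)+\frac\delta2\sum_{i,t}|S_i(t)-\sigma_i(t)|.$$
Every member $c$ contributes $\sum_i(T-c_i)=2T$ to $\sum_{i,t}S_i(t)$, so this sum is $2kT$. Likewise, $\sum_{i,t}\sigma_i(t)=3kT-kT=2kT$. The middle term therefore vanishes. The last sum is at least 1 unless $W$ fits. ∎

It remains to turn the functions $g_i$ into rankings.

**Theorem 5.** *Let $\boldsymbol\alpha$ be steadily decreasing, and fix $n\ge3$. For profiles with $n$ voters, it is NP-complete to decide whether some committee reaches a given total $\boldsymbol\alpha$-Borda utility, and there is no FPTAS unless P = NP. In particular, Harmonic Borda is NP-hard with three voters.*

*Proof.* Membership in NP is clear. Number the main candidates by a bijection $\nu:C_0\to[M]$, put $H=\lceil(4nk+2)/\delta\rceil$, and let $g_i=0$ for $i>3$. Define
$$r_i(c)=M\lceil Hg_i(c)\rceil+\nu(c).$$
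These maps are injective, since their values are distinct modulo $M$. Their values are at most $M(HT/\delta+2)$, and $\alpha_k\ge\delta$. So Proposition 3 produces a profile in polynomial time.

Since $0\le r_i-MHg_i\le2M$, the total cost of a committee $W\subseteq C_0$ lies between $MH\,G(W)$ and $MH\,G(W)+2nMk$. Put $K=MH\Gamma+2nMk$. By Proposition 4, the optimal cost is at most $K$ for yes-instances, and at least $MH\Gamma+MH\delta/2\ge K+1$ for no-instances.

Total utility never exceeds $nmk$, so an approximation with relative error $1/(2nmk)$ would also distinguish the two cases. ∎

## 4 Egalitarian Harmonic Borda with Two Voters

We now consider profiles that satisfy *both* conditions of Theorem 1, and change the aggregator instead. Throughout this section, $\alpha_\ell=1/q(\ell)$, where $q$ is a fixed integer polynomial with $0<q(1)<q(2)<\cdots$. Harmonic Borda is the case $q(\ell)=\ell$.

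We reduce from the following form of Partition. Given non-negative integers $s_1,\dots,s_N$ in binary, is there a set $J\subseteq[N]$ that contains exactly half of the indices and carries exactly half of the sum? This is NP-complete, since we can pad an ordinary Partition instance with as many zeros as it has numbers.

The two voters will rank the main candidates in opposite orders. These candidates form $N$ blocks, and a utilitarian optimum omits either the first or the last candidate of each block. This choice decides which voter pays a charge that encodes $s_j$. The difficulty is to produce the charge exactly, using only polynomially large ranks.

Call a prime $p$ *usable* if $q$ has a root modulo $p$ and $p\nmid q(1)$. For $q(\ell)=\ell$, all primes are usable. In general, Chebotarev's density theorem implies that a non-constant integer polynomial has a root modulo a set of primes of positive natural density. So the first $h$ usable primes are polynomially bounded in $h$ and can be found by trial.

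Take the least $h\ge1$ with $2^h>\sum_js_j$. Let $Q$ be the product of the first $h$ usable primes, so that $Q>\sum_j s_j$, and let $B-1$ be the largest of them. Put
$$k=NB,\quad U=q(k),\quad Z=B^2U,\quad V=4Z+2,\quad E=(V+1)U.$$
Apart from $Q$, all these numbers are polynomially bounded.

**Proposition 6.** *Given integers $0\le\sigma\le k-B$ and $0\le s<Q$, we can compute in polynomial time integers $\rho_0<\dots<\rho_B$ in $[-E,E]$ such that*
$$\sum_{i=1}^B\frac{\rho_{i-1}}{q(\sigma+i)}=0,\qquad \sum_{i=1}^B\frac{\rho_i}{q(\sigma+i)}=V+\frac sQ,\qquad \frac{\rho_B-\rho_{B-1}}{q(\sigma+B)}>\frac{V+1}2. \tag{2}$$

*Proof.* Let $p$ be a prime factor of $Q$. Modulo $p$, the polynomial $q$ has a root and a non-root, so some root is followed by a non-root. As $p\le B-1$, there is $i_p\in[B-1]$ with $p\mid q(\sigma+i_p)$ and $p\nmid q(\sigma+i_p+1)$. Choose an integer $e_p$ with
$$e_p\cdot q(\sigma+i_p+1)\cdot Q/p\equiv s\pmod p.$$
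For $i\in[B-1]$, let $\theta_i$ be the number in $[i,i+1)$ that is congruent to $\sum_{p:\,i_p=i}e_p/p$ modulo 1. Then $\theta_iq(\sigma+i)$ is an integer. Define
$$\rho_i=\theta_i\,q(\sigma+i)\,q(\sigma+i+1)\quad\text{for } i\in[B-1],\qquad \rho_0=-q(\sigma+1)\sum_{i=1}^{B-1}\theta_i\,q(\sigma+i).$$
These are integers with $-UZ\le\rho_0<\dots<\rho_{B-1}$, and they satisfy the first condition of (2).

Next, let
$$\Theta=\sum_{i=1}^{B-1}\frac{\rho_i}{q(\sigma+i)}=\sum_{i=1}^{B-1}\theta_i\,q(\sigma+i+1),$$
so that $0<\Theta\le Z$. By the choice of the $e_p$ and the Chinese remainder theorem,
$$\Theta\equiv\sum_{p\mid Q}\frac{e_p\,q(\sigma+i_p+1)}p\equiv\frac sQ\pmod1.$$
Thus $y=V+s/Q-\Theta$ is an integer with $V-Z\le y\le V+1$. Setting $\rho_B=y\,q(\sigma+B)\le E$ gives the second condition. Finally,
$$\frac{\rho_B-\rho_{B-1}}{q(\sigma+B)}=y-\theta_{B-1}\,q(\sigma+B-1)\ge V-2Z>\frac{V+1}2. \qquad ∎$$

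As an illustration, take harmonic weights with $\sigma=0$, $Q=6$, $B=4$ and $s=5$. We get $(\rho_0,\dots,\rho_3)=(-16,2,15,40)$. The first sum in (2) is $-16+\frac22+\frac{15}3+\frac{40}4=0$. The second is $2+\frac{15}2+\frac{40}3+y$, which has fractional part $\frac56$.

Write $\rho_i[\sigma,s]$ for the numbers of Proposition 6. The main candidates are $c_{j,i}$ for $j\in[N]$ and $0\le i\le B$, in lexicographic order. Those with first index $j$ form *block $j$*. Let $H=4kEU+1$, and define *anchors* by $X_1=E+1$ and $X_{j+1}=X_j+Hq(jB)$. The two scales are
$$r_1(c_{j,i})=X_j+\rho_i[(j-1)B,\,s_j],\qquad r_2(c_{j,i})=X_{N+1-j}+\rho_{B-i}[(N-j)B,\,s_j].$$
Their values are positive and polynomially bounded. Since $H>2E$, the scale $r_1$ is increasing and $r_2$ is decreasing. Also $\alpha_1/\alpha_k\le U$. Proposition 3 therefore gives a single-peaked two-voter profile in polynomial time.

**Proposition 7.** *This profile has a balanced optimum if and only if the Partition instance has a solution.*

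*Proof.* We need only consider committees inside $C_0$. We first show that a utilitarian optimum has $B$ members in every block.

Let $S_j$ be the number of members in the first $j$ blocks. Replacing each rank by its anchor changes the total cost by at most $2kE$. By (1), the total cost after this replacement is a constant minus $H\sum_{j=1}^{N-1}\varphi_j(S_j)$, where
$$\varphi_j(S)=q(\sigma)f(S)+q(k-\sigma)f(k-S)\qquad\text{with }\sigma=jB.$$
The function $\varphi_j$ is concave, and
$$\varphi_j(\sigma)-\varphi_j(\sigma+1)=1-\frac{q(\sigma)}{q(\sigma+1)}\ge\frac1U,\qquad \varphi_j(\sigma)-\varphi_j(\sigma-1)=1-\frac{q(k-\sigma)}{q(k-\sigma+1)}\ge\frac1U.$$
So, in terms of anchors, a committee with some $S_j\ne jB$ costs at least $H/U>4kE$ more than a committee with $B$ members per block. Its true total cost is therefore larger as well.

Now consider a committee that omits exactly one candidate from each block. The anchors contribute the same amount
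$$A=\sum_{j\in[N]}X_j\bigl(f(jB)-f((j-1)B)\bigr)$$
to each voter's cost. The members of block $j$ are preceded by $(j-1)B$ members for voter 1 and by $(N-j)B$ members for voter 2. Hence (2) describes what the block adds to each cost. Put $v_j=V+s_j/Q$.

- If $c_{j,0}$ is omitted, voter 1 pays $v_j$ and voter 2 pays $0$.
- If $c_{j,B}$ is omitted, voter 1 pays $0$ and voter 2 pays $v_j$.
- Suppose $c_{j,o}$ is omitted, where $0<o<B$. Subtracting the first sum of (2), we see that voter 1 pays $\sum_{i>o}(\rho_i-\rho_{i-1})/q(\sigma+i)>(V+1)/2$, where $\sigma=(j-1)B$. The same bound holds for voter 2. Together they pay more than $V+1>v_j$.

Thus the utilitarian optima are exactly the committees that omit one end of every block. If $J$ is the set of blocks whose first candidate is omitted, the two costs are $A+\sum_{j\in J}v_j$ and $A+\sum_{j\notin J}v_j$. Their difference is
$$V(2|J|-N)+\frac1Q\Bigl(\sum_{j\in J}s_j-\sum_{j\notin J}s_j\Bigr).$$
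The first term is an integer and the second has absolute value less than 1. So the difference vanishes exactly if both terms do, that is, if $J$ is a solution. ∎

Combining this with Proposition 2 gives the result.

**Theorem 8.** *Let $\alpha_\ell=1/q(\ell)$ for an integer polynomial $q$ with $0<q(1)<q(2)<\cdots$. For every inequality-averse aggregator, finding an optimal $\boldsymbol\alpha$-Borda committee is NP-hard for single-peaked profiles with two voters. In particular, this holds for egalitarian, leximin and Nash Harmonic Borda.*

With one voter, the problem is trivial. Every single-peaked profile with two voters is one-dimensional Euclidean (Chen and Grottke 2021), so the theorem also applies to that domain, and hence to single-crossing profiles.

## 5 Egalitarian OWA-Based Rules

The previous reduction depends on the arithmetic of the weights. With many voters, it is enough that the weights are positive.

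We reduce from Exact Cover. Given non-empty subsets $F_1,\dots,F_\mu$ of a universe and a number $\kappa\le\mu$, do some $\kappa$ of the sets partition the universe? This problem is NP-complete (Garey and Johnson 1979). It is W[1]-hard with parameter $\kappa$, as it contains Perfect Code (Downey and Fellows 1995).

**Proposition 9.** *Let $k=2\kappa$, and let $\alpha_1\ge\dots\ge\alpha_k$ be positive integers with least common multiple $\Lambda$. In time polynomial in $\Lambda$ and the size of the Exact Cover instance, we can construct a single-peaked profile that has a balanced optimum if and only if the instance has a solution.*

*Proof.* The main candidates are $1,\dots,M$, where $M=k\mu$. Candidate $p$ lies in block $b(p)=\lceil p/\mu\rceil$. In each of the first $\kappa$ blocks, the $j$-th candidate stands for $F_j$. A *transversal* is a committee with one member in each block.

A *test* is a function $d:[M]\to\{-\Lambda,\dots,\Lambda\}$. A committee $x_1<\dots<x_k$ *passes* it if $\sum_\ell\alpha_\ell\,d(x_\ell)=0$. All our tests equal $-\Lambda/\alpha_k$ on block $k$. Their other non-zero values are as follows.

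- For each $\ell<k$, one test equals $\Lambda/\alpha_\ell$ on block $\ell$.
- For each element $e$, one test equals $\Lambda/\alpha_{b(p)}$ on every candidate $p$ that stands for a set containing $e$.

A committee that passes the tests of the first kind meets block $\ell$ if and only if it meets block $k$. It thus meets all $k$ blocks and is a transversal. Conversely, every transversal passes these tests. A transversal passes the test for $e$ if and only if exactly one of its $\kappa$ sets contains $e$.

Let $G=2\Lambda+1$. Define an increasing scale and its mirror image by
$$r(1)=G,\qquad r(p+1)=r(p)+G\Lambda/\alpha_{b(p)},\qquad \bar r(p)=r(M+1-p).$$
For each test $d$, introduce four voters with scales $r+d$, $r-d$, $\bar r$ and $\bar r$. The first two are positive and increasing because $G>2\Lambda$. Apply Proposition 3 to obtain a single-peaked profile. For committees of main candidates,
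$$\operatorname{cost}_{r\pm d}(W)=\operatorname{cost}_r(W)\pm\sum_\ell\alpha_\ell\,d(x_\ell). \tag{3}$$
A balanced optimum must therefore pass every test, and so it yields an exact cover.

For the converse, we show that every transversal is a utilitarian optimum. By (3), total cost is proportional to $\operatorname{cost}_r+\operatorname{cost}_{\bar r}$. Let $S_p=|W\cap[p]|$. By (1), this sum of two costs is a constant minus
$$G\Lambda\sum_{p=1}^{M-1}\left[\left(\frac{f(S_p)}{\alpha_{b(p)}}-S_p\right)+\left(\frac{f(k-S_p)}{\alpha_{b(M-p)}}-(k-S_p)\right)\right].$$
As the weights are non-increasing, $f(S)/\alpha_\ell-S$ attains its maximum at both $S=\ell-1$ and $S=\ell$. A transversal has $S_p\in\{b(p)-1,b(p)\}$ and $k-S_p\in\{b(M-p)-1,b(M-p)\}$, so it maximises every term.

Given an exact cover, choose its sets in the first $\kappa$ blocks, and add the mirror image $M+1-p$ of each chosen candidate $p$. This transversal passes all tests, and $\operatorname{cost}_r=\operatorname{cost}_{\bar r}$ by symmetry. By (3), it is balanced. ∎

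When only a few weights are non-zero, the dynamic programming approach of Betzler, Slinko, and Uhlmann (2013) and Elkind and Lackner (2015) applies. We include the adaptation for completeness.

**Proposition 10.** *If $\boldsymbol\alpha$ has $t$ non-zero entries, then egalitarian, leximin and Nash $\boldsymbol\alpha$-Borda can be solved in time $m^{t+2}\operatorname{poly}(n,m)$ for single-peaked profiles.*

*Proof.* For $k\le t+1$, try all committees. Otherwise, compute an axis and write a committee as $x_1\lhd\dots\lhd x_k$. Top-initial segments are intervals, so a voter's $t$ favourite members are consecutive. They are $x_j,\dots,x_{j+t-1}$ exactly if she prefers each of these to $x_{j-1}$ and to $x_{j+t}$, where those exist. Hence $x_{j-1},\dots,x_{j+t}$ determine which voters use this window, and also their utilities.

Committees thus correspond to paths in a layered graph with $O(km^{t+2})$ arcs, where each arc carries a multiset of utilities and each voter is counted once along a path. For Nash, we maximise the product along a path. For leximin, we record how often each utility value occurs, in increasing order of value, and minimise the sum of these vectors lexicographically. Both comparisons are preserved when two partial paths are extended by the same arc, so dynamic programming finds a best path. A leximin optimum is also an egalitarian optimum. ∎

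**Theorem 11.** *Let $\boldsymbol\alpha$ be a computable weight sequence, and consider single-peaked profiles.*

1. *If all weights are positive, then every inequality-averse version of $\boldsymbol\alpha$-Borda is W[1]-hard with parameter $k$. For $k$-Borda, every such version is also NP-hard.*
2. *Assuming FPT ≠ W[1], each of the egalitarian, leximin and Nash versions is polynomial-time computable if and only if $\boldsymbol\alpha$ has finitely many non-zero entries.*

*Proof.* Scaling $\alpha_1,\dots,\alpha_k$ to integers does not change the balanced optima. The resulting $\Lambda$ is a computable function of $k$, and $\Lambda=1$ for $k$-Borda. So the first part follows from Propositions 2 and 9. A weight sequence with infinitely many non-zero entries is positive throughout, so the second part follows from the first and Proposition 10. ∎

## 6 Some Extensions

**Chamberlin–Courant with the Gini Aggregator.** Elkind and Ismaili (2015) aggregate Chamberlin–Courant utilities by an ordered weighted average over the voters, and obtain algorithms under constraints on its weights. The Gini aggregator is of this form, with weights $2n-1,2n-3,\dots,1$. It shows that some constraint is needed, and that Proposition 10 does not extend to all inequality-averse aggregators.

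**Theorem 12.** *With Borda scores and the Gini aggregator, Chamberlin–Courant is NP-hard for single-peaked profiles.*

*Proof.* Let $N_x$ be the number of voters whose favourite committee member has rank at most $x$. Counting pairs of voters at each rank shows that the objective equals $\sum_{x\in[m]}N_x^2$.

We reduce from Max Cut on a graph with $k$ vertices and edges numbered $1,\dots,\mu$. For each vertex $v$, the axis has a stretch consisting of $4\mu$ dummies, two candidates $a_v\lhd b_v$, and $4\mu$ further dummies. A voter of type $(a_v,x)$ has her peak $x-1$ places to the left of $a_v$ and ranks candidates from there rightwards until she reaches $b_v$. Thus $a_v$ has rank $x$ and $b_v$ has rank $x+1$. Her ranking is completed in any single-peaked way. Type $(b_v,x)$ is defined symmetrically.

For each vertex $v$, take $H=40\mu^2$ voters of type $(a_v,1)$ and $H$ of type $(b_v,1)$. For the $e$-th edge $vw$, take one voter of each of the types

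- $(a_v,x)$ and $(b_w,x)$ for $x\in\{4e-2,4e+1\}$;
- $(b_v,x)$ and $(a_w,x)$ for $x\in\{4e-1,4e\}$.

Then $n=2kH+8\mu$. Call a committee *proper* if it contains one of $a_v,b_v$ for every $v$. We compare committees by their deficit $\sum_x(n^2-N_x^2)$.

A proper committee has $N_1=kH$, has $N_x\ge n-8\mu$ for $x\ge2$, and has $N_x=n$ for $x\ge4\mu+2$. Its deficit is at most $n^2-k^2H^2+64\mu^2n$. Any other committee misses both $a_v$ and $b_v$ for some $v$, so $N_2\le n-2H$. It also has $N_1\le kH+8\mu$. Its deficit is thus at least $n^2-k^2H^2+(2H-8\mu)n$, which is larger. So optimal committees are proper.

For a proper committee, let $y_v=1$ if $a_v$ is chosen and $y_v=0$ otherwise. At the four consecutive ranks belonging to an edge $vw$, we have
$$N_x=2kH+2x-3\pm(y_v-y_w),$$
with signs $+,-,-,+$. When we add the four squares, the cross terms cancel, leaving a constant plus $4(y_v-y_w)^2$. The objective is therefore a constant plus four times the size of the cut. ∎

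**The Role of Denominators.** Theorem 8 needs weights with a large common denominator. For two single-peaked voters and integer weights, all Pareto-optimal utility pairs can be found in time polynomial in $m$ and $\alpha_1$.

To see this, call the stretch from the left peak to the right peak the *middle*. Outside it, both voters prefer candidates closer to the middle. So we may guess the number of members on either side and take the closest candidates there. Every top-initial segment meets the middle in a prefix or a suffix. By (1), each cost is then a sum of terms that each depend on the number of members in one prefix of the middle. A left-to-right scan can record all reachable combinations of this number and the two partial costs.

Rounding rational weights down to multiples of $\varepsilon\alpha_1/(km)$ changes each utility by at most $\varepsilon\alpha_1\le\varepsilon u_i$. So the two-voter egalitarian problem of Theorem 8 has an FPTAS, in contrast to the problem of Theorem 5.

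**Leximin PAV.** For approval ballots, a standard change of weights answers Peters's leximin question positively. Suppose voter $i$ approves $s_i$ committee members. A leximin PAV committee is one that minimises $\sum_i(n+1)^{-s_i}$. This is the utilitarian problem for the non-increasing weights $(n+1)^{-\ell}$, which Peters's program solves for single-peaked approval ballots.

## 7 Conclusions

Unless P = NP, the tractability of Harmonic Borda obtained from total unimodularity extends neither to three arbitrary voters nor to inequality-averse aggregation of two single-peaked voters. Our constructions with few voters use polynomial gaps between ranks to offset the decay of the weights. They do not cover geometric weights such as $\alpha_\ell=2^{-\ell}$, and we leave the complexity of that case with a fixed number of voters open.

## References

Avramidis, D.; Lassota, A.; Schmidt-Kraepelin, U.; and Vetta, A. 2026. Computing Thiele rules on interval elections and their generalizations. arXiv:2605.03067.

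Aziz, H.; Faliszewski, P.; Grofman, B.; Slinko, A.; and Talmon, N. 2018. Egalitarian committee scoring rules. In *IJCAI*.

Betzler, N.; Slinko, A.; and Uhlmann, J. 2013. On the computation of fully proportional representation. *Journal of Artificial Intelligence Research* 47.

Bredereck, R.; Faliszewski, P.; Kaczmarczyk, A.; Knop, D.; and Niedermeier, R. 2020. Parameterized algorithms for finding a collective set of items. In *AAAI*.

Chen, J., and Grottke, S. 2021. Small one-dimensional Euclidean preference profiles. *Social Choice and Welfare* 57.

Downey, R. G., and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Elkind, E., and Ismaili, A. 2015. OWA-based extensions of the Chamberlin–Courant rule. In *ADT*.

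Elkind, E., and Lackner, M. 2015. Structure in dichotomous preferences. In *IJCAI*.

Faliszewski, P.; Skowron, P.; Slinko, A.; and Talmon, N. 2017. Multiwinner rules on paths from $k$-Borda to Chamberlin–Courant. In *IJCAI*.

Fluschnik, T.; Skowron, P.; Triphaus, M.; and Wilker, K. 2019. Fair knapsack. In *AAAI*.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Manurangsi, P., and Sornat, K. 2026. Polynomial-time algorithm for Thiele voting rules with voter interval preferences. arXiv:2604.05953.

Peters, D. 2018. Single-peakedness and total unimodularity: New polynomial-time algorithms for multi-winner elections. In *AAAI*. arXiv:1609.03537.

Peters, D., and Lackner, M. 2020. Preferences single-peaked on a circle. *Journal of Artificial Intelligence Research* 68.

Skowron, P.; Faliszewski, P.; and Lang, J. 2016. Finding a collective set of items: From proportional multirepresentation to group recommendation. *Artificial Intelligence* 241.

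Sornat, K.; Vassilevska Williams, V.; and Xu, Y. 2022. Near-tight algorithms for the Chamberlin-Courant and Thiele voting rules. In *IJCAI*.

Wojtczak, D. 2018. On strong NP-completeness of rational problems. In *CSR*. arXiv:1802.09465.
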